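\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{note}{Note}[section]
\numberwithin{equation}{section}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\Hb}{\overline{H}}

\begin{document}
\begin{center}
{\LARGE\bf Limit laws for the maximum of an ARMA(1, 1)}\\[1ex]
{\LARGE\bf process with Poisson or Weibull-type}\\[1ex]
{\LARGE\bf count innovations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}
{\bf Abstract:}~~Let $M_n$ be the maximum of $n$ observations from the
stationary process $X_i-rX_{i-1}=e_i+se_{i-1}$, where $0<r<1$. We ask for
which $(r,s)$ it can be standardized to have a limit law, when the
innovations are Poisson or have probabilities proportional to $\exp(-ak^p)$
on $k=0,1,\ldots$, with $p>1$. We give a complete answer except at $p=2$.

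There is no limit if $r+s\leq0$ or $p>2$. If $r+s>0$, and the innovations are
Poisson or $1<p<2$, the answer is arithmetic. There is no limit when $r$ is
exceptional and $s$ satisfies an explicit Diophantine condition, and there is
a Gumbel limit otherwise. The exceptional $r$ are the reciprocals of integers
and, for $1<p<2$, of the Pisot numbers whose other conjugates have modulus
below $r^{(2-p)/(2p-2)}$. For such $r$, the values $s>-r$ without a limit
form a set of Hausdorff dimension $2(p-1)/p$ (zero in the Poisson case), and
an algebraic $s>-r$ belongs to it exactly when $s\in\mathbb Q(r)$. For $p=2$
and $r+s>0$ we prove only that there is no limit when $1/r$ is a Pisot number.

\section{Introduction and summary}

Withers and Nadarajah (2020) studied the distribution of the maximum of an
ARMA(1, 1) process at a fixed level. One reason they gave for doing so is
that a limit law for the standardized maximum may fail to exist. We ask how
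its existence depends on the two parameters of the process.

The classical limit theorems for linear processes assume that the innovations
are in a domain of attraction (Davis and Resnick, 1985, 1988, 1991) or have a
smooth light tail (Rootz\'en, 1986; Kl\"uppelberg and Lindner, 2005). The
closest to our setting is Rootz\'en (1986), who obtained Gumbel limits for
densities behaving like $\exp(-z^p)$. These theorems do not cover the Poisson
law or the lattice versions of Rootz\'en's densities, which are in no domain
of attraction (Anderson, 1970). For AR(1) processes whose innovations take
finitely many values, Chernick (1981) gave an example with a limit law, and
Sterk (2024) and Kern and Sterk (2026) obtained max-semistable limits along
subsequences. There the marginal distribution is bounded and self-similar. We
know of no earlier criterion for unbounded count innovations of the kind
treated here.

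Let $\{e_i\}$ be independent and identically distributed on $\{0,1,\ldots\}$,
with $f_k=P(e_i=k)>0$ for all $k\geq0$. We assume throughout that
\begin{equation}
\Delta_k=\log\frac{f_k^2}{f_{k-1}f_{k+1}}\sim bk^{p-2}
\quad\mbox{as }k\to\infty,\quad\mbox{for some } b>0,\ p\geq1.
\label{hyp}
\end{equation}
Every Poisson law satisfies (\ref{hyp}) with $p=b=1$. For $p>1$, $a>0$ and
real $\alpha$, the law $f_k\propto(k+1)^\alpha\exp(-ak^p)$ satisfies it with
$b=ap(p-1)$. For $0<r<1$ and real $s$, the stationary solution of
$X_i-rX_{i-1}=e_i+se_{i-1}$ is
\[
X_i=\sum_{j\geq0}\psi_je_{i-j},\qquad \psi_0=1,\qquad
\psi_j=(r+s)r^{j-1},\ j\geq1.
\]
Set $M_n=\max_{1\leq i\leq n}X_i$. We say that $M_n$ {\it has a limit law} if
$(M_n-\mu_n)/a_n$ converges in distribution to a non-degenerate law for some
constants $\mu_n$ and $a_n>0$. Set
\[
\beta=1/r,\qquad \theta=1/(r+s)\ \mbox{ if }r+s\neq0,\qquad
\kappa=\frac{2-p}{2p-2}\ \mbox{ if }1<p<2,
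\]
and let $\|y\|$ be the distance from $y$ to the nearest integer. A
{\it Pisot number} is a real algebraic integer greater than 1 whose other
conjugates, if any, have modulus less than 1. For $1\leq p<2$, call $r$
{\it exceptional} if $\beta$ is an integer, or if $p>1$ and $\beta$ is a
Pisot number whose other conjugates have modulus less than $\beta^{-\kappa}$.

Our main result is Theorem 5.1. It says that there is no limit law if
$r+s\leq0$ or $p>2$. For $r+s>0$ and $1\leq p<2$, it says that there is no
limit law if $r$ is exceptional and, for some positive
$\eta\in\mathbb Z[\beta]$ and some $\epsilon,C>0$,
\begin{equation}
\|\eta\theta\beta^k\|\leq
\begin{cases}
\exp(-\epsilon\beta^k), & p=1,\\
C\beta^{-\kappa k}, & 1<p<2,
\end{cases}
\qquad\mbox{for infinitely many }k\geq0,
\label{dioph}
\end{equation}
and that otherwise there is a Gumbel limit, with explicit norming constants.
For example, with Poisson innovations and rational $s>-r$, a limit law exists
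if and only if $1/r$ is not an integer. With $r=(\sqrt5-1)/2$ and $s=1$, a
limit law exists if and only if $p\leq4/3$. The one case we leave open is
$p=2$ with $r+s>0$ and $1/r$ not a Pisot number.

Section 2 reduces the problem to the tail of $X_0$. Section 3 shows that a
limit law forces the exponentially tilted characteristic function of $X_0$ to
tend to zero at frequencies comparable to the tilt, and finds the cases where
it does not. Section 4 obtains the Gumbel limit from a local limit theorem.
Section 5 turns the resulting criterion into arithmetic.

Several ideas are borrowed. Tilting followed by a local limit theorem is the
method of Bahadur and Ranga Rao (1960), and we smooth as in Stone (1965). The
link between Pisot numbers and non-vanishing infinite products comes from the
work of Erd\H{o}s (1939) and Salem (see Salem, 1963) on Bernoulli
convolutions. The counting in Theorem 4.1 adapts an argument of Erd\H{o}s
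(1940) and Kahane (1971). In our products the tilt gives each factor a
different variance. This is what selects only some of the Pisot numbers, and
what produces the condition on $s$.

We write $H$ for the distribution function of $X_0$, $\Hb=1-H$, and
$I(\cdot)$ for an indicator. The letters $c$ and $C$ denote positive
constants that may change from line to line, and $\asymp$ means that a ratio
lies between two such constants.

\section{Reduction using exponential tilting}

Set
\[
\Lambda(t)=\log E\exp(te_0),\qquad v(t)=\Lambda''(t),\qquad
\varphi_t(\xi)=\frac{E\exp\{(t+2\pi i\xi)e_0\}}{E\exp(te_0)}.
\]
These are finite for all real $t$, since (\ref{hyp}) gives
$f_k/f_{k-1}\to0$. Let $Y_t$ have the tilted law
$m_k=f_k\exp\{tk-\Lambda(t)\}$. It has mean $\Lambda'(t)$ and variance
$v(t)$, and $\varphi_t(\xi)=E\exp(2\pi i\xi Y_t)$.

\begin{theorem}
(a) For $t\leq0$, $v(t)\leq C\exp(t)$.

(b) As $t\to\infty$, $\Lambda'(t)\sim\{(p-1)t/b\}^{1/(p-1)}$ if $p>1$, and
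$\log\Lambda'(t)\sim t/b$ if $p=1$. If $p\geq2$ then $v$ is bounded.

(c) Suppose that $p<2$. As $t\to\infty$, $v(t)\sim\Lambda'(t)^{2-p}/b$ and
$\{Y_t-\Lambda'(t)\}/v(t)^{1/2}$ tends in law to the standard normal. There
are $t_0\geq1$ and $c_0>0$ such that
\begin{equation}
|\varphi_t(\xi)|\leq\{1+c_0v(t)\|\xi\|^2\}^{-1},\qquad
t\geq t_0,\ \xi\in\mathbb R.
\label{upper}
\end{equation}
\end{theorem}

\pf
For $t\leq0$, $v(t)\leq EY_t^2\leq\exp(t)Ee_0^2/f_0$. This is (a).

Set $g_k=\log(f_{k-1}/f_k)$. Then $g_{k+1}-g_k=\Delta_k$, so $g_k$ is
eventually increasing, with $g_k\sim bk^{p-1}/(p-1)$ if $p>1$ and
$g_k\sim b\log k$ if $p=1$. Also $m_k/m_{k-1}=\exp(t-g_k)$. For large $t$
the tilted law is therefore unimodal, with mode $\nu$ given by
$g_\nu\leq t<g_{\nu+1}$. Set $w=(\nu^{2-p}/b)^{1/2}$ if $p<2$, and $w=2$
otherwise. Then $w=O(\nu^{1/2})$. Summing the $\Delta_j$ next to $\nu$ and
using monotonicity gives $|t-g_k|\geq c/w$ for $|k-\nu|\geq w$. So
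\begin{equation}
m_{\nu+h}\leq Cm_\nu\exp(-c|h|/w)
\label{dom}
\end{equation}
for all integers $h$, where $m_k=0$ for $k<0$. For $p\geq2$ this bounds
$E(Y_t-\nu)^2$, and (b) follows.

Now let $p<2$, so that $w\to\infty$. Uniformly in $|h|\leq w^{3/2}+1$,
\begin{equation}
\Delta_{\nu+h}\sim w^{-2},\qquad g_{\nu+h}-t=\{h(1+o(1))+O(1)\}/w^2.
\label{loc}
\end{equation}
So $m_{\nu+h}/m_\nu\to\exp(-y^2/2)$ when $h/w\to y$. By (\ref{dom}) and
dominated convergence, $(Y_t-\nu)/w$ tends to the standard normal in law and
in all absolute moments. Hence $\Lambda'(t)=\nu+o(w)$ and $v(t)\sim w^2$.
This gives everything except (\ref{upper}).

For $k=\nu+h$ with $|h|\leq w^{3/2}$, (\ref{loc}) gives
\[
|m_{k+1}-2m_k+m_{k-1}|=m_k|\exp(t-g_{k+1})+\exp(g_k-t)-2|
\leq Cm_k(w^{-2}+h^2w^{-4}),
\]
since the two exponents add up to $-\Delta_k$. By (\ref{dom}), the other $k$
contribute $o(w^{-2})$ in total. So the absolute second differences sum to at
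most $C/v(t)$. The Fourier series of the second differences is
$-4\sin^2(\pi\xi)\varphi_t(\xi)$. Hence $|\varphi_t(\xi)|\leq C/z^2$, where
$z=2\pi v(t)^{1/2}\|\xi\|$. This gives (\ref{upper}) for $z$ above a large
constant. Next, $|\varphi_t(\xi)|$ is the modulus at $z$ of the
characteristic function of the standardized $Y_t$. It is at most
$1-z^2/2+Cz^3$ for $z\leq1$, which gives (\ref{upper}) for $z$ below a small
constant. Between these two constants it tends uniformly to $\exp(-z^2/2)$.
$\Box$

\medskip
For $p<2$ we have $v\asymp(\Lambda')^{2-p}$ on $[0,\infty)$, and $\Lambda'$
is increasing. So
\begin{equation}
v(t')\leq Cv(t),\qquad 0\leq t'\leq t.
\label{mono}
\end{equation}
Also, as $t\to\infty$,
\begin{equation}
v(t)\asymp t^{2\kappa}\ \mbox{ if }1<p<2,\qquad
\log v(t)\sim t/b\ \mbox{ if }p=1.
\label{growth}
\end{equation}

The corresponding quantities for $X_0$ are
\[
L(t)=\sum_{j\geq0}\Lambda(t\psi_j),\qquad
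\sigma^2=\sigma(t)^2=\sum_{j\geq0}\psi_j^2v(t\psi_j),\qquad
\Phi_t(\xi)=\prod_{j\geq0}\varphi_{t\psi_j}(\xi\psi_j).
\]
Let $P_t$ have density $\exp\{tX_0-L(t)\}$ with respect to $P$, and let $E_t$
be its expectation. Under $P_t$ the $e_{-j}$, $j\geq0$, are independent with
the laws of $Y_{t\psi_j}$. So $X_0$ has mean $L'(t)$ and variance $\sigma^2$,
and $\Phi_t(\xi)=E_t\exp(2\pi i\xi X_0)$.

When $r+s>0$, set $\psi_*=\max(1,r+s)$ and $\ell(t)=\Lambda(t\psi_*)$, and
let $j_*\in\{0,1\}$ be the first index with $\psi_j=\psi_*$. Then
$L'(t)\asymp\Lambda'(t\psi_*)$ for $t\geq0$. Also $\sigma$ is bounded if
$p\geq2$, and $\sigma^2\asymp v(t\psi_*)$ if $p<2$, by (\ref{mono}). For
$p>1$, $\ell(t)$ is asymptotic to a multiple of $t^q$, where $q=p/(p-1)$, and
$t\sigma=O(t+t^{q/2})$. For $p=1$, integrating $\Lambda''\sim\Lambda'/b$
gives $\sigma^2\asymp L'\asymp\ell$ and $\log\ell(t)\sim t\psi_*/b$. So in
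all cases, as $t\to\infty$,
\begin{equation}
\sigma=o(L'),\qquad t\sigma=o(\ell),\qquad tL'=O(\ell^2).
\label{sizes}
\end{equation}

\begin{theorem}
For all $p\geq1$, $0<r<1$ and real $s$,
$\sup_x|P(M_n\leq x)-H(x)^n|\to0$ as $n\to\infty$.
\end{theorem}

\pf
If $r+s=0$ then $X_i=e_i$ and there is nothing to prove. Let $r+s\neq0$.

We first show that $H$ is H\"older continuous. Set $a=\min(f_0,f_1)$ and
choose an integer $l$ with $r^l\leq1/2$. Each innovation can be generated as
a fair coin on $\{0,1\}$ with probability $2a$, and from another law
otherwise. Do this for the innovations with coefficients $(r+s)r^{lj}$,
$1\leq j\leq k$, in $X_0$. Condition on which of them are coins, $N$ in
number say, and on the values of all the other innovations. Then $X_0$ takes
$2^N$ equally likely values, at least $|r+s|r^{lk}$ apart. So any shorter
interval has probability at most $E2^{-N}=(1-a)^k$, as required.

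We next show that, as $u\to\infty$,
\begin{equation}
\sup_{k\geq1}P(X_k>u\mid X_0>u)=o\left(1/|\log\Hb(u)|\right).
\label{pair}
\end{equation}
If $r+s<0$ then $X_k\leq e_k$, so the left side is at most
$P(e_0>u)\leq C\exp(-u)$. Also $\Hb(u)\geq P(e_0>u+C)/2\geq\exp(-Cu^{p+1})$
for large $u$. This gives (\ref{pair}).

If $r+s>0$, choose $t>0$ with $L'(t)-2\sigma(t)=u$. This is possible for
large $u$ by (\ref{sizes}), and $t\to\infty$. Chebyshev's inequality gives
$P_t(u<X_0<u+4\sigma)\geq3/4$. So
\begin{equation}
\Hb(u)\geq\tfrac34\exp\{L(t)-tu-4t\sigma\},
\label{low}
\end{equation}
and in particular $|\log\Hb(u)|=O(\ell^2)$. Set $\psi_j=0$ for $j<0$.
Markov's inequality for $\exp\{t(X_0+X_k)/2\}$ gives
$P(X_0>u,X_k>u)\leq\exp\{L(t)-tu-D_k\}$, where
\[
D_k=\sum_{j\geq0}\left\{\frac{\Lambda(t\psi_j)+\Lambda(t\psi_{j-k})}2
-\Lambda\left(\frac{t\psi_j+t\psi_{j-k}}2\right)\right\}.
\]
Every term is non-negative, by convexity. The ratio
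$\lambda=\psi_{j_*-k}/\psi_*$ takes at most two values as $k$ varies, both in
$[0,1)$. The term $j=j_*$, divided by $\ell(t)$, tends to
$(1+\lambda^q)/2-\{(1+\lambda)/2\}^q>0$ if $p>1$, and to $1/2$ if $p=1$. So
$D_k\geq c\ell$ uniformly in $k$. By (\ref{sizes}) and (\ref{low}), the left
side of (\ref{pair}) is $O(\exp(-c\ell))$. This proves (\ref{pair}).

Now fix $y>0$ and choose $u_n$ with $n\Hb(u_n)=y$. Set
$X_i'=\sum_{j=0}^k\psi_je_{i-j}$ and $I_i=I(X_i'>u_n)$. By H\"older
continuity and Markov's inequality,
\[
P\{I_i\neq I(X_i>u_n)\}\leq P(|X_i-u_n|\leq r^{k/2})
+P(|X_i-X_i'|>r^{k/2})\leq Cr^{ck}.
\]
Choose $k=O(\log n)$ to make this at most $n^{-2}$. Each $I_i$ is independent
of the family $\{I_j:|j-i|>k\}$. For such indicators, Theorem 1 of Arratia,
Goldstein and Gordon (1989) states that
\[
\Big|P\Big(\sum_iI_i=0\Big)-\exp\Big(-\sum_iEI_i\Big)\Big|
\leq\sum_{|i-j|\leq k}EI_i\,EI_j+\sum_{0<|i-j|\leq k}EI_iI_j,
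\]
where $1\leq i,j\leq n$. The right side tends to 0 by (\ref{pair}). So
$P(M_n\leq u_n)$ tends to $\exp(-y)$, as does $H(u_n)^n$. Applying this to a
fine finite grid of values of $\exp(-y)$, and using monotonicity in $x$,
gives the theorem.
$\Box$

\medskip
Since $X_0$ is unbounded above and has all moments, $H$ cannot be attracted
to a Weibull or Fr\'echet law. So the extremal types theorem gives

\begin{corollary}
$M_n$ has a limit law if and only if $H$ is in the Gumbel domain of
attraction.
\end{corollary}

\section{The case of no limit law}

\begin{theorem}
Suppose that $M_n$ has a limit law. Then $\Phi_t(\xi)\to0$ whenever
$t\to\infty$ and $\xi/t$ tends to a limit in $(0,\infty)$.
\end{theorem}

\pf
By Corollary 2.1, $H$ is in the Gumbel domain. So
$\Hb(u)\sim G(u)=c\exp\{-\int_{u_0}^udy/a(y)\}$ as $u\to\infty$, where $a$ is
positive and absolutely continuous with $a'(u)\to0$. This representation is
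due to Balkema and de Haan; see Proposition 1.4 of Resnick (1987). Given
$0<\epsilon<1/2$, choose $U$ so that $|\Hb/G-1|\leq\epsilon$ and
$|a'|\leq\epsilon$ on $[U,\infty)$. Set $z=t+2\pi i\xi$ and
$S=\int_U^\infty\exp(tu)G(u)du$. Then $\exp(tU)=o(S)$, and
\begin{equation}
\Phi_t(\xi)=\frac{z\int_{\mathbb R}\exp(zu)\Hb(u)du}
{t\int_{\mathbb R}\exp(tu)\Hb(u)du}.
\label{ratio}
\end{equation}
The function $h=1/(z-1/a)$ satisfies
\[
|h|\leq\frac1{2\pi\xi},\qquad
|h'|=\frac{|a'|}{|az-1|^2}\leq\frac{\epsilon|z|^2}{(2\pi\xi)^2}\leq C\epsilon,
\]
since the distance from 1 to the line $\mathbb Rz$ is $2\pi\xi/|z|$. Also
$\exp(zu)G(u)=h(u)\{\exp(zu)G(u)\}'$, and $\exp(tu)G(u)\to0$ as $u\to\infty$.
Integration by parts gives
\[
\Big|\int_U^\infty\exp(zu)G(u)du\Big|\leq C\epsilon S+o(S).
\]
Replacing $G$ by $\Hb$ costs at most $\epsilon S$, and the range $u<U$
contributes at most $\exp(tU)/t$. The integral in the denominator of
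(\ref{ratio}) is at least $S/2$. So $\limsup|\Phi_t(\xi)|\leq C\epsilon$,
where $C$ does not depend on $\epsilon$.
$\Box$

\medskip
For $p<2$ and $r+s>0$, call $(r,s)$ {\it resonant} if there are $\eta>0$ and
$\tau>0$ such that
\begin{equation}
\sum_{k\geq0}v(\tau\beta^k)\|\eta\beta^k\|^2<\infty
\label{R1}
\end{equation}
and
\begin{equation}
\liminf_{k\to\infty}v(\tau\beta^k)\|\eta\theta\beta^k\|^2<\infty.
\label{R2}
\end{equation}

\begin{theorem}
$M_n$ has no limit law in each of the following cases:
(a) $r+s\leq0$;
(b) $p>2$;
(c) $p=2$ and $\beta$ is a Pisot number;
(d) $p<2$, $r+s>0$ and $(r,s)$ is resonant.
\end{theorem}

\pf
In each case we contradict the conclusion of Theorem 3.1. If $r+s=0$ then
$\Phi_t(t)=1$ for every integer $t$. So let $r+s\neq0$. For real $\tau$,
$\eta$ and an integer $K\to\infty$, take $t=\tau\theta\beta^K$ and
$\xi=\eta\theta\beta^K$. Then
\begin{equation}
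|\Phi_t(\xi)|\geq|\varphi_t(\xi)|\,\Pi(\tau,\eta),\qquad
\Pi(\tau,\eta)=\prod_{k=-\infty}^\infty|\varphi_{\tau\beta^k}(\eta\beta^k)|.
\label{prod}
\end{equation}
If $Y_t'$ is an independent copy of $Y_t$ then, for all real $t$ and $\xi$,
\begin{equation}
1-|\varphi_t(\xi)|^2=E[1-\cos\{2\pi\xi(Y_t-Y_t')\}]\leq4\pi^2v(t)\|\xi\|^2.
\label{lower}
\end{equation}
Call $\tau$ {\it admissible} for $\eta$ if no factor of $\Pi(\tau,\eta)$
vanishes. The entire function $E\exp(ze_0)$ has countably many zeros at most,
so for each $\eta$ all but countably many $\tau$ are admissible. By
(\ref{lower}), $\Pi(\tau,\eta)>0$ whenever $\tau$ is admissible and
(\ref{R1}) holds, since the corresponding sum over $k<0$ always converges.

(a) Here $\theta<0$. Choose $\tau<0$ admissible for $-1$. By Theorem 2.1(a),
$\sum_{k\geq0}v(\tau\beta^k)<\infty$. So the product $\Pi(\tau,\cdot)$
converges locally uniformly, is continuous, and is positive at $-1$. Take
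$\xi=\lceil|\theta|\beta^K\rceil$, which corresponds to $\eta=\eta_K\to-1$.
Then $\varphi_t(\xi)=1$, and (\ref{prod}) stays bounded away from 0.

In the remaining cases we may assume that $\theta>0$.

(b) By Theorem 2.1(b) and integration by parts,
$\int_1^\infty v(t)dt/t<\infty$, since $1/(p-1)<1$. So
$\sum_{k\geq0}\{v(\tau\beta^k)+v(\tau\theta\beta^k)\}$ is integrable over
$1\leq\tau\leq\beta$. Take $\eta=1$ and an admissible $\tau$ at which this
sum is finite. Then $\Pi(\tau,1)>0$, and $|\varphi_t(\xi)|\to1$ by
(\ref{lower}).

(c) Choose an integer $N$ with $4\pi^2\sup v\leq N^2/2$. By Dirichlet's
approximation theorem, for each $K$ there is $\eta\in\{1,\ldots,N\}$ with
$\|\eta\theta\beta^K\|\leq1/N$. One value of $\eta$ serves for infinitely
many $K$, and for these $|\varphi_t(\xi)|^2\geq1/2$. The trace of
$\eta\beta^k$ is an integer, so $\|\eta\beta^k\|$ tends to 0 geometrically
and (\ref{R1}) holds. Take any admissible $\tau>0$.

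(d) Replace the $\tau$ of (\ref{R1}) and (\ref{R2}) by an admissible positive
number below $\tau\min(1,1/\theta)$. By (\ref{mono}), (\ref{R1}) still holds,
and $v(t)\|\xi\|^2$ has a finite limit $y$ along some sequence of $K$. Along
it, $|\varphi_t(\xi)|\to\exp(-2\pi^2y)>0$ by Theorem 2.1(c).
$\Box$

\section{The case of a Gumbel limit}

We now show that, for $p<2$ and $r+s>0$, resonance is the only obstruction.
It is not enough to show that $\Phi_t$ is small away from the origin. Its
integral over a range of length of order $t$ must be small compared with that
of the central peak, whose width is only of order $1/\sigma$. Set
$\delta=1/(2\psi_*)$.

\begin{theorem}
Suppose that $p<2$, $r+s>0$ and $(r,s)$ is not resonant. Then for every
$A>0$,
\[
\sigma(t)\int_\delta^{At}|\Phi_t(\xi)|d\xi\to0\quad\mbox{as }t\to\infty.
\]
\end{theorem}

\pf
Constants may depend on $A$. For large $t$, let $J$ be the last index with
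$t\psi_J\geq t_0$. Then $J\to\infty$ and $t_0\leq t\psi_J<\beta t_0$. Set
\[
v_j=v(t\psi_j),\qquad B_j(\xi)=\{1+c_0v_j\|\xi\psi_j\|^2\}^{-1},\qquad
B=\prod_{j=0}^JB_j.
\]
By (\ref{upper}), $|\Phi_t|\leq B$. So it suffices to prove that
\begin{equation}
\sup_{\delta\leq\xi\leq At}B(\xi)\to0,\qquad
\int_0^{At}B(\xi)^{3/4}d\xi\leq C/\sigma.
\label{two}
\end{equation}

Suppose that the first statement fails. Then along some sequence
$t\to\infty$ there are $\xi\in[\delta,At]$ with
\begin{equation}
\sum_{j=0}^Jv_j\|\xi\psi_j\|^2\leq C.
\label{Q}
\end{equation}
Let $j\geq1$ be the first index with $\xi\psi_j\leq\delta\psi_1$. Since
$\delta\psi_1\leq1/2$, we have $\|\xi\psi_j\|=\xi\psi_j\geq r\delta\psi_1$.
Either $j>J$, or $v_j\leq C$ by (\ref{Q}). In both cases $t\psi_j\leq C$, so
$\xi\geq ct$. Hence $\eta_t=\xi\psi_J$ stays in a compact subset of
$(0,\infty)$, and we may assume that $\eta_t\to\eta>0$.

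Set $K=J-1$, $\tau=t_0\min(1,\theta)$ and $V_k=v(\tau\beta^k)$. For
$0\leq k\leq K$ we have $\xi\psi_{J-k}=\eta_t\beta^k$ and
$t\psi_{J-k}\geq\tau\beta^k$. Also $\xi=\eta_t\theta\beta^K$ and
$t\geq\tau\beta^K$. So (\ref{mono}) and (\ref{Q}) give
\begin{equation}
\sum_{k=0}^KV_k\|\eta_t\beta^k\|^2\leq C,\qquad
V_K\|\eta_t\theta\beta^K\|^2\leq C.
\label{Q2}
\end{equation}
Fatou's lemma gives (\ref{R1}). Set $\epsilon=|\eta_t-\eta|$. By (\ref{R1})
and (\ref{Q2}), $\|\epsilon\beta^k\|\leq CV_k^{-1/2}$ for $0\leq k\leq K$.
Fix $k_0$ so that this bound is less than $1/(2\beta)$ for all $k\geq k_0$.
For large $t$, $\epsilon\beta^{k_0}<1/2$. If $k_0\leq k\leq K$ and
$\epsilon\beta^k<1/2$, then $\epsilon\beta^k=\|\epsilon\beta^k\|<1/(2\beta)$,
and so $\epsilon\beta^{k+1}<1/2$. By induction,
$\epsilon\beta^K=\|\epsilon\beta^K\|\leq CV_K^{-1/2}$. We may therefore
replace $\eta_t$ by $\eta$ in the second inequality of (\ref{Q2}). This gives
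(\ref{R2}), so $(r,s)$ is resonant, a contradiction.

For the second statement in (\ref{two}), divide $[0,At]$ into cells on which
the integers $n_j=\lfloor\xi\psi_j+1/2\rfloor$, $1\leq j\leq J$, are all
constant. Each cell is an interval of length at most $\theta$, so
\[
\int_{\rm cell}B_{j_*}^{2/3}d\xi\leq
C\int_{\mathbb R}(1+c_0v_{j_*}y^2)^{-2/3}dy\leq C/\sigma.
\]
Since every $B_j\leq1$,
\[
B^{3/4}\leq B_{j_*}^{2/3}W,\qquad W=\prod_{j=1}^{J-1}(B_jB_{j+1})^{1/24}.
\]
It remains to bound the sum over the cells of $\sup W$.

The integer $n_J$ takes a bounded number of values, since
$\xi\psi_J\leq A\beta t_0$. For $1\leq j<J$ we have
$\psi_j=\beta\psi_{j+1}$, so
\[
|n_j-\beta n_{j+1}|\leq\|\xi\psi_j\|+\beta\|\xi\psi_{j+1}\|\leq(1+\beta)/2.
\]
Given $n_{j+1}$, there are thus at most $\beta+2$ choices of $n_j$. At most
one of them has $|n_j-\beta n_{j+1}|<1/2$. For any other choice, at each
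point of the cell one of $\|\xi\psi_j\|$ and $\|\xi\psi_{j+1}\|$ is at least
$1/(2+2\beta)$. By (\ref{growth}), there is $\gamma>0$ such that
$v_j\geq c\beta^{\gamma(J-j)}$ for $1\leq j\leq J$. So for such a choice
$B_jB_{j+1}\leq C\beta^{-\gamma(J-j)}$ throughout the cell. Summing over
$n_1,n_2,\ldots,n_J$ in that order gives
\[
\sum_{\rm cells}\sup W\leq
C\prod_{j=1}^{J-1}\left\{1+C\beta^{-\gamma(J-j)/24}\right\},
\]
which is bounded.
$\Box$

\begin{theorem}
Suppose that $p<2$, $r+s>0$ and $(r,s)$ is not resonant. Set
\[
T(t)=\frac{\exp\{L(t)-tL'(t)\}}{\sqrt{2\pi}\,t\sigma(t)}.
\]
Then for every real $y$,
\begin{equation}
P\{X_0>L'(t)+y/t\}\sim T(t)\exp(-y)\quad\mbox{as }t\to\infty.
\label{tail}
\end{equation}
If $t_n$ is the largest root of $nT(t)=1$, then
\begin{equation}
P\{M_n\leq L'(t_n)+y/t_n\}\to\exp\{-\exp(-y)\}.
\label{gumbel}
\end{equation}
\end{theorem}

\pf
Set $Z=X_0-L'(t)=\sum_j\psi_j\{e_{-j}-\Lambda'(t\psi_j)\}$. Under $P_t$ the
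terms are independent. Each fixed term is asymptotically normal when
standardized, by Theorem 2.1(c). By (\ref{mono}), the terms with $j>k$ have
total variance at most $Cr^{2k}\sigma^2$. So $Z/\sigma$ tends in law to the
standard normal.

Let $g$ be continuous and integrable, with Fourier transform
$\widehat g(\omega)=\int g(x)\exp(-2\pi i\omega x)dx$ supported in $[-A,A]$.
By Fourier inversion,
\[
t\sigma E_tg(tZ)=\int\widehat g\left(\frac{\zeta}{t\sigma}\right)
E_t\exp(2\pi i\zeta Z/\sigma)\,d\zeta.
\]
The range $|\zeta|>\delta\sigma$ contributes $o(1)$, by Theorem 4.1 and
symmetry. For $|\zeta|\leq\delta\sigma$, applying (\ref{upper}) to the factor
$j_*$ gives $|\Phi_t(\zeta/\sigma)|\leq(1+c\zeta^2)^{-1}$. By dominated
convergence,
\begin{equation}
t\sigma E_tg(tZ)\to\widehat g(0)\int\exp(-2\pi^2\zeta^2)d\zeta
=(2\pi)^{-1/2}\int g.
\label{llt}
\end{equation}
The function $\exp(-x)I(x>y)$ lies between two such functions whose integrals
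are arbitrarily close, provided that $A$ is large enough (Graham and Vaaler,
1981). So it too satisfies (\ref{llt}). This gives (\ref{tail}), because
\[
P\{X_0>L'(t)+y/t\}=\exp\{L(t)-tL'(t)\}\,E_t[\exp(-tZ)I(tZ>y)].
\]
The function $T$ is continuous and positive on $(0,\infty)$. It tends to
$\infty$ at 0, and to 0 at $\infty$ since $L\leq tL'$. So $t_n$ exists and
tends to $\infty$. Now (\ref{gumbel}) follows from (\ref{tail}) and
Theorem 2.2.
$\Box$

\section{An arithmetic solution}

It remains to decide which $(r,s)$ are resonant. We use the theorem of Pisot
(1938), proved also in Chapter I of Salem (1963): if $\beta>1$, $\eta>0$ and
$\sum_{k\geq0}\|\eta\beta^k\|^2<\infty$, then $\beta$ is a Pisot number and
$\eta\in\mathbb Q(\beta)$.

\begin{theorem}
Assume (\ref{hyp}) and $0<r<1$.

(a) If $r+s\leq0$, or $p>2$, or $p=2$ and $1/r$ is a Pisot number, then $M_n$
has no limit law.

(b) Suppose that $r+s>0$ and $1\leq p<2$. If $r$ is exceptional and
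(\ref{dioph}) holds for some positive $\eta\in\mathbb Z[\beta]$ and some
$\epsilon,C>0$, then $M_n$ has no limit law. Otherwise $M_n$ has the Gumbel
limit (\ref{gumbel}).
\end{theorem}

\pf
Part (a) is contained in Theorem 3.2. For (b), by Theorems 3.2 and 4.2 we
must show that the stated condition is equivalent to resonance.

Since $v(\tau\beta^k)\to\infty$, (\ref{R1}) and Pisot's theorem imply that
$\beta$ is a Pisot number and $\eta\in\mathbb Q(\beta)$. Multiplying $\eta$
by a positive integer preserves (\ref{R1}) and (\ref{R2}). So we need only
consider Pisot numbers $\beta$ and positive $\eta\in\mathbb Z[\beta]$. We
claim that for these, (\ref{R1}) holds if and only if $r$ is exceptional,
whatever $\eta$ and $\tau$ are.

If $\beta$ is an integer then every term of (\ref{R1}) is zero. Suppose that
$\beta$ has degree $d\geq2$. Let $\beta_2,\ldots,\beta_d$ be its other
conjugates, let $\rho$ be their largest modulus, and let
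$\eta_2,\ldots,\eta_d$ be the corresponding images of $\eta$, none of which
is zero. The trace of $\eta\beta^k$ is an integer. So for large $k$,
\begin{equation}
\|\eta\beta^k\|=|\omega_k|,\qquad\omega_k=\sum_{i=2}^d\eta_i\beta_i^k.
\label{trace}
\end{equation}
The vector $(\omega_k,\ldots,\omega_{k+d-2})$ is the image of
$(\eta_i\beta_i^k)_{i=2}^d$ under a fixed invertible Vandermonde matrix.
Hence $\omega_k^2+\cdots+\omega_{k+d-2}^2\asymp\rho^{2k}$. By (\ref{growth}),
(\ref{R1}) fails if $p=1$, and for $p>1$ it holds if and only if
$\beta^\kappa\rho<1$. This proves the claim.

Finally, (\ref{growth}) gives $v(\tau\beta^k)\asymp\beta^{2\kappa k}$ if
$p>1$, and $v(\tau\beta^k)=\exp\{(\tau/b+o(1))\beta^k\}$ if $p=1$. So
(\ref{R2}) holds for some $\tau>0$ if and only if (\ref{dioph}) holds for
some $\epsilon,C>0$.
$\Box$

\medskip
For algebraic $s$, condition (\ref{dioph}) can be decided.

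\begin{corollary}
Suppose that $1\leq p<2$ and that $s>-r$ is algebraic. Then $M_n$ has no
limit law if and only if $r$ is exceptional and $s\in\mathbb Q(r)$.
\end{corollary}

\pf
We may assume that $r$ is exceptional. If $s\in\mathbb Q(r)$, choose a
positive integer $\eta$ with $\eta\theta\in\mathbb Z[\beta]$. Then
$\|\eta\theta\beta^k\|$ is zero if $\beta$ is an integer, and is $O(\rho^k)$
otherwise, as in (\ref{trace}). So (\ref{dioph}) holds.

For the converse we use the following case of the Main Theorem of Corvaja and
Zannier (2004). Let $\alpha\neq0$ and $\beta>1$ be real algebraic numbers,
and let $\epsilon>0$. Then for all but finitely many of the $k\geq1$ with
$0<\|\alpha\beta^k\|<\exp(-\epsilon k)$, every conjugate of $\alpha\beta^k$
other than itself has modulus less than 1.

If $s\notin\mathbb Q(r)$ then $\alpha=\eta\theta\notin\mathbb Q(\beta)$ for
every positive $\eta\in\mathbb Z[\beta]$. So $\alpha\beta^k$ is never an
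integer, and $\alpha$ has a conjugate $\alpha'\neq\alpha$ over
$\mathbb Q(\beta)$. Then $\alpha'\beta^k$ is another conjugate of
$\alpha\beta^k$, and its modulus tends to $\infty$. Hence, for every
$\epsilon>0$, $\|\alpha\beta^k\|\geq\exp(-\epsilon k)$ for all large $k$. So
(\ref{dioph}) fails.
$\Box$

\medskip
The last result measures the two sets of parameters at which the limit is
lost.

\begin{corollary}
Suppose that $1\leq p<2$.

(a) There is an exceptional $r$ of algebraic degree $d\geq2$ if and only if
$p>2d/(d+1)$.

(b) For each exceptional $r$, the set of $s>-r$ for which $M_n$ has no limit
law has Hausdorff dimension $2(p-1)/p$, and so has Lebesgue measure zero. It
contains a dense $G_\delta$ subset of $(-r,\infty)$.
\end{corollary}

\pf
(a) We may assume that $p>1$. The stated inequality is equivalent to
$\kappa<1/(d-1)$. The norm of a Pisot number is a non-zero integer, so
$\beta\rho^{d-1}\geq1$. Hence $\rho<\beta^{-\kappa}$ requires
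$\kappa<1/(d-1)$. Conversely, consider $x^d-Nx^{d-1}-1$ for an integer
$N\geq3$. It has a root $\beta\in(N,N+1)$, and by Rouch\'e's theorem its
other roots lie in $|x|<1$. It is irreducible, since a monic integer factor
not vanishing at $\beta$ would have a non-zero constant term of modulus less
than 1. The other roots satisfy $|x|^{d-1}=1/|x-N|\leq1/(N-1)$. So if
$\kappa<1/(d-1)$ then $1/\beta$ is exceptional for large $N$.

(b) The map $s\mapsto\theta$ is a diffeomorphism of $(-r,\infty)$ onto
$(0,\infty)$, so we may work with $\theta$. Only countably many $\eta$,
$\epsilon$ and $C$ need be considered. For fixed values of these, the
$\theta$ in a bounded interval that satisfy the $k$th inequality of
(\ref{dioph}) lie in $O(\beta^k)$ intervals. Their lengths are
$O(\beta^{-(1+\kappa)k})$ if $p>1$, and $O(\exp(-\epsilon\beta^k))$ if $p=1$.
So the dimension is at most $1/(1+\kappa)=2(p-1)/p$ if $p>1$, and is 0 if
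$p=1$.

For the lower bound when $p>1$ we use the mass transference principle of
Beresnevich and Velani (2006). Take a sequence of intervals with radii
$\rho_i\to0$, and let $0<a<1$. Suppose that the concentric intervals with
radii $\rho_i^a$ cover almost every real number infinitely often. The
principle states that the points covered infinitely often by the original
intervals form a set of dimension at least $a$ in every interval. Apply it
with $a=1/(1+\kappa)$, centres $n\beta^{-k}$ for integers $|n|\leq k\beta^k$,
and radii $\beta^{-(1+\kappa)k}$. The enlarged radii are $\beta^{-k}$, so the
hypothesis holds. The points obtained satisfy (\ref{dioph}) with $\eta=C=1$.

Finally, for any $1\leq p<2$, take $\eta=\epsilon=C=1$. For each $K$, the
$\theta$ that satisfy (\ref{dioph}) strictly for some $k\geq K$ form a dense
open set. The intersection of these sets is the required $G_\delta$.
$\Box$

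\begin{note}
Withers and Nadarajah (2020) plot the distribution of $M_n$ for $s=1,5$ and
$r=0.1,0.2,\ldots,0.9$. Take the same parameters with Poisson innovations of
any mean. By Corollary 5.1, there is no limit law for $r=0.1$, $0.2$ and
$0.5$, and there is a Gumbel limit for the other six values. With $s=\sqrt2$
there is a Gumbel limit for every $0<r<1$.
\end{note}

\begin{note}
Let $r=(\sqrt5-1)/2$. Then $\rho=1/\beta$, so for $p<2$ this $r$ is
exceptional exactly when $p>4/3$. With $s=1$, Theorem 5.1(a) and
Corollary 5.1 show that $M_n$ has a limit law for $1\leq p\leq4/3$ and for no
larger $p$.
\end{note}

\begin{note}
For $p=2$ the tilted variances are bounded, and the proof of Theorem 4.1 uses
their growth in both of its steps. We do not know for which non-Pisot $1/r$
and $s>-r$ a limit law exists in that case.
\end{note}

\section*{References}
\begin{description}
\item Anderson, C. W. (1970). Extreme value theory for a class of discrete
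distributions with applications to some stochastic processes.
{\it J. Appl. Probab.} {\bf 7}, 99--113.
\item Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice
for Poisson approximations: the Chen--Stein method. {\it Ann. Probab.}
{\bf 17}, 9--25.
\item Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample
mean. {\it Ann. Math. Statist.} {\bf 31}, 1015--1027.
\item Beresnevich, V. and Velani, S. (2006). A mass transference principle
and the Duffin--Schaeffer conjecture for Hausdorff measures.
{\it Ann. of Math.} {\bf 164}, 971--992.
\item Chernick, M. R. (1981). A limit theorem for the maximum of
autoregressive processes with uniform marginal distributions.
{\it Ann. Probab.} {\bf 9}, 145--149.
\item Corvaja, P. and Zannier, U. (2004). On the rational approximations to
the powers of an algebraic number: solution of two problems of Mahler and
Mend\`es France. {\it Acta Math.} {\bf 193}, 175--191.
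\item Davis, R. A. and Resnick, S. I. (1985). Limit theory for moving
averages of random variables with regularly varying tail probabilities.
{\it Ann. Probab.} {\bf 13}, 179--195.
\item Davis, R. A. and Resnick, S. I. (1988). Extremes of moving averages of
random variables from the domain of attraction of the double exponential
distribution. {\it Stochastic Process. Appl.} {\bf 30}, 41--68.
\item Davis, R. A. and Resnick, S. I. (1991). Extremes of moving averages of
random variables with finite endpoint. {\it Ann. Probab.} {\bf 19}, 312--328.
\item Erd\H{o}s, P. (1939). On a family of symmetric Bernoulli convolutions.
{\it Amer. J. Math.} {\bf 61}, 974--976.
\item Erd\H{o}s, P. (1940). On the smoothness properties of a family of
Bernoulli convolutions. {\it Amer. J. Math.} {\bf 62}, 180--186.
\item Graham, S. W. and Vaaler, J. D. (1981). A class of extremal functions
for the Fourier transform. {\it Trans. Amer. Math. Soc.} {\bf 265}, 283--302.
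\item Kahane, J.-P. (1971). Sur la distribution de certaines s\'eries
al\'eatoires. {\it M\'em. Soc. Math. France} {\bf 25}, 119--122.
\item Kern, P. and Sterk, A. (2026). Max-semistable extremal behavior of
AR(1)-processes connected with Bernoulli convolutions. arXiv:2608.14155.
\item Kl\"uppelberg, C. and Lindner, A. (2005). Extreme value theory for
moving average processes with light-tailed innovations. {\it Bernoulli}
{\bf 11}, 381--410.
\item Pisot, C. (1938). La r\'epartition modulo 1 et les nombres
alg\'ebriques. {\it Ann. Scuola Norm. Sup. Pisa} {\bf 7}, 205--248.
\item Resnick, S. I. (1987). {\it Extreme Values, Regular Variation, and
Point Processes}. Springer, New York.
\item Rootz\'en, H. (1986). Extreme value theory for moving average
processes. {\it Ann. Probab.} {\bf 14}, 612--652.
\item Salem, R. (1963). {\it Algebraic Numbers and Fourier Analysis}. Heath,
Boston.
\item Sterk, A. E. (2024). Max-semistable extreme value laws for
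autoregressive processes with Cantor-like marginals. arXiv:2408.17058.
\item Stone, C. (1965). A local limit theorem for nonlattice
multi-dimensional distribution functions. {\it Ann. Math. Statist.}
{\bf 36}, 546--551.
\item Withers, C. S. and Nadarajah, S. (2020). The distribution of the
maximum of an ARMA(1, 1) process. {\it C. R. Math.} {\bf 358}, 909--916.
arXiv:1312.7150.
\end{description}

\end{document}
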